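# Robust Measure Transforms That Preserve Signal Moments in Unknown Spherical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The measure-transformed Gaussian quasi likelihood ratio test (MT-GQLRT) can be applied in unknown spherical noise when its transform leaves the mean and covariance of the signal undistorted for every such noise. We call these transforms transparent, and ask whether they can also be B-robust. For an arbitrary semialgebraic set of signal values, we show that a transparent MT-function of order $O(\|\mathbf x\|^{-\gamma})$, $\gamma>0$, exists if and only if $\gamma<m\delta$. Here $m$ is the real codimension of the affine hull of the set, and $\delta$ is the hypoellipticity index of its complexification. Hence the two properties are compatible exactly when $m\delta>2$. In that case a polynomially decaying projected MT-function can be made B-robust with no change in the MT-moments, and with a relative increase in variance that is arbitrarily small uniformly over all spherical noises. The results are applied to signal detection and to binary classification, for which a closed-form MT-function is given.

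## I. Introduction

Many detection and classification problems concern a signal with known structure that is observed in noise with an unknown distribution. For such problems, Halay, Todros and Hero [1] introduced the MT-GQLRT. The test weights the observations by a non-negative MT-function, and compares their weighted mean and covariance with the values predicted under each hypothesis.

Two demands are made of the MT-function. First, the predicted moments should have a known form whatever the noise distribution. In [1], as in the regression example of [2], this is achieved by weights that depend only on the component of the observation orthogonal to the signal space. Second, the weight should decay quadratically, so that the empirical moments are B-robust, i.e., have bounded influence functions [3]. Projected weights do not decay along the signal space. This is acknowledged in [1], where robustness is claimed only with high probability.

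Other constructions meet the second demand and preserve less structure. The isotropic Gaussian MT-function preserves the signal subspace in compound Gaussian noise, but it replaces the signal covariance by a noise-dependent matrix [4]. It also preserves the graph of a Gaussian graphical model [5]. To our knowledge, it has not been asked whether both demands can be met exactly.

In this paper, the question is answered for every semialgebraic set of signal values. The answer involves a codimension $m$ and an index $\delta\in[0,1]$ of the kind used by Hörmander to characterize hypoelliptic operators [6, Sec. 11.1]. We obtain the following results:

1) The attainable decay exponents are exactly those below $m\delta$.
2) When $m\delta>2$, B-robustness costs an arbitrarily small fraction of the sample size, simultaneously for all spherical noises.
3) The two demands are incompatible when the signal amplitude is unknown, even within an arbitrarily short interval. When only the phase is unknown, they are compatible exactly when there are at least three sensors.
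4) For classification of two known signals, two sensors are necessary and sufficient, and the MT-function can be chosen rational.

The problem is related to two topics in analysis. Preservation of the mean is the balance law of Magnanini and Sakaguchi [7] for stationary critical points of the heat flow. Two weights with the same moments differ by a null function of the spherical mean transform [8]. Signed null functions are known to exist for algebraic sets of centers of codimension at least two (see [9, Sec. 4]), and the construction of null functions by differential operators is familiar from tomography [10]. The difficulty here is that the weight must remain non-negative while it decays, and this produces the threshold. Our growth estimate is modeled on the monotonicity formula for stationary varifolds [11], and Lemma 3 uses a projection argument in the spirit of [12].

Section II formulates the problem and reviews the test. Section III defines transparency and the quantities $m$ and $\delta$. Section IV states the main results, which are applied to detection and classification in Section V. Section VI concludes. Proofs are collected in the Appendix.

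## II. Preliminaries

This section specifies the observation model and recalls the MT-GQLRT and its robustness condition.

### A. Problem formulation

We observe i.i.d. copies $\mathbf X_1,\dots,\mathbf X_N$ of

$$\mathbf X=\mathbf S+\mathbf W\in\mathbb C^p, \tag{1}$$

and identify $\mathbb C^p$ with $\mathbb R^d$, $d=2p$. The noise $\mathbf W$ is independent of $\mathbf S$ and is *spherical*, meaning here that it has an unknown density that depends only on $\|\mathbf w\|$. The hypotheses $H_0$ and $H_1$ correspond to two distributions of $\mathbf S$ on a known set $\Theta\subset\mathbb R^d$ with at least two points. We assume that $\Theta$ is semialgebraic, i.e., a finite union of sets defined by finitely many polynomial equations and inequalities.

After a translation, we may assume that $\mathbf 0\in\Theta$. Let $V$ be the real span of $\Theta$, and put

$$\ell\triangleq\dim V\ge1,\qquad m\triangleq d-\ell .$$

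We write $\mathbf x=(\mathbf z,\mathbf y)$, with $\mathbf z\in V\cong\mathbb R^\ell$ and $\mathbf y\in V^\perp\cong\mathbb R^m$. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$.

### B. Review of the MT-GQLRT

Throughout, an MT-function is a bounded Borel function $u\ge0$ that is not almost everywhere zero. Let $\mathrm E_k$ denote expectation under $H_k$. The MT-mean $\boldsymbol\mu_k^{(u)}$ and MT-covariance $\boldsymbol\Sigma_k^{(u)}$ are the mean and covariance of $\mathbf X$ after its distribution is reweighted by $u/\mathrm E_k[u]$. Let $\psi_u$ be the log-likelihood ratio of the two proper complex Gaussian distributions with these moments. The test compares

$$T_u\triangleq\frac{\sum_{n}u(\mathbf X_n)\psi_u(\mathbf X_n)}{\sum_{n}u(\mathbf X_n)}$$

with a threshold. Under the conditions of [1, Theorem 1], $T_u$ is asymptotically normal under $H_k$, with mean and variance

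$$\eta_k^{(u)}=\frac{\mathrm E_k[u\psi_u]}{\mathrm E_k[u]},\qquad 
\lambda_k^{(u)}=\frac{\mathrm E_k[u^2(\psi_u-\eta_k^{(u)})^2]}{N\,\mathrm E_k^2[u]} . \tag{2}$$

### C. Robustness to outliers

The influence functions of the empirical MT-mean and MT-covariance are proportional to $u(\mathbf x)(\mathbf x-\boldsymbol\mu^{(u)})$ and $u(\mathbf x)[(\mathbf x-\boldsymbol\mu^{(u)})(\mathbf x-\boldsymbol\mu^{(u)})^H-\boldsymbol\Sigma^{(u)}]$. Consider the condition

$$u(\mathbf x)\le C(1+\|\mathbf x\|)^{-\gamma}\quad\text{for all }\mathbf x. \tag{3}$$

The first influence function is bounded exactly when (3) holds with $\gamma=1$. Both are bounded exactly when it holds with $\gamma=2$. The latter is condition (15) of [1], and we then call $u$ *B-robust*.

## III. Transparent Measure Transforms

We now isolate the property on which the examples of [1] rely, and define the index that limits the decay of the MT-function.

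### A. Transparency

**Definition 1.** *An MT-function is transparent to $\Theta$ if the following hold for every spherical noise with finite variance:*

*T-1) $\mathrm E[u(\mathbf s+\mathbf W)]$ is the same for all $\mathbf s\in\Theta$.*

*T-2) $\mathrm E[u(\mathbf s+\mathbf W)\mathbf W]=\mathbf 0$ for all $\mathbf s\in\Theta$.*

*T-3) The real $d\times d$ matrix $\mathrm E[u(\mathbf s+\mathbf W)\mathbf W\mathbf W^T]$ is the same for all $\mathbf s\in\Theta$.*

By Lemma 1 in Appendix A, it suffices to check these identities for white Gaussian noise of every power. They then hold for every spherical noise for which the expectations exist. Conditioning on $\mathbf S$ gives, whenever the moments are defined,

$$\boldsymbol\mu^{(u)}=\mathrm E[\mathbf S],\qquad \boldsymbol\Sigma^{(u)}=\mathrm{cov}[\mathbf S]+\boldsymbol\Sigma_{\mathbf W}^{(u)}, \tag{4}$$

where $\boldsymbol\Sigma_{\mathbf W}^{(u)}$ does not depend on the signal distribution. Conversely, (4) in real coordinates, for all one-point and two-point signals, implies T-1–T-3. Relation (4) is the structure used in [1, Eqs. (34), (35), (45), (46)]. By symmetry, every *projected* MT-function

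$$u_0(\mathbf x)=g(\|\mathbf y\|^2) \tag{5}$$

is transparent. None of them is B-robust.

### B. The index of the signal set

Let $\Theta_{\mathbb C}\subset\mathbb C^d$ be the common complex zero set of all polynomials that vanish on $\Theta\subset\mathbb R^d$. Each of the $d$ real coordinates is complexified here, independently of the complex structure in (1). The set $\Theta_{\mathbb C}$ lies in the complexification $\mathbb C^\ell$ of $V$. For real $\mathbf x$, define

$$D(\mathbf x)\triangleq\mathrm{dist}(\mathbf x,\Theta_{\mathbb C}),\qquad\text{so that}\quad D^2(\mathbf x)=D^2(\mathbf z)+\|\mathbf y\|^2 .$$

A positive semialgebraic function of one variable is asymptotic to a multiple of a rational power [6, Vol. II, App. A]. Since $D(\mathbf x)\le\|\mathbf x\|$, the following number is well defined.

**Definition 2.** *The hypoellipticity index of $\Theta$ is the rational number $\delta\in[0,1]$ for which*

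$$\min_{\|\mathbf x\|=t}\,(1+D(\mathbf x))\asymp t^\delta,\qquad t\ge1. \tag{6}$$

The index is unchanged by invertible real affine maps, and the index of a finite union is the smallest index of its members. A finite set has $\delta=1$. A set containing a line segment has $\delta=0$, because $\Theta_{\mathbb C}$ then contains the whole line.

## IV. Transparency and Robustness

In this section, we bound the decay of transparent MT-functions and show that the bound is exact. We then analyze the performance of the resulting tests.

### A. The exact decay threshold

**Theorem 1** (Limit on decay). *If a transparent MT-function satisfies (3) with $\gamma>0$, then $\gamma<m\delta$. If $m\delta=0$, no transparent MT-function tends to zero at infinity. [Proof: Appendix B]*

For $\delta=1$, the proof uses only T-2. Condition T-3 is needed only to exclude the boundary value $\gamma=m\delta$ when $0<\delta<1$.

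The next theorem modifies a projected MT-function in a way that no spherical noise can reveal through the MT-moments.

**Theorem 2** (Moment-preserving modification). *Let $0<\beta<m$, and let $u_0$ be given by (5) with a Borel function $g(\rho)\asymp(1+\rho)^{-\beta/2}$. For every $\epsilon>0$ and every integer $L\ge2$, there is an MT-function $u$ with the following properties:*

*P-1) For every $\mathbf s\in\Theta$, every polynomial $q$ of degree at most $L$, and every spherical noise with $\mathrm E[u_0(\mathbf W)|q(\mathbf W)|]<\infty$,*

$$\mathrm E[u(\mathbf s+\mathbf W)q(\mathbf W)]=\mathrm E[u_0(\mathbf s+\mathbf W)q(\mathbf W)].$$

*P-2) $0<u\le(1+\epsilon)u_0$.*

*P-3) $u(\mathbf x)\asymp(1+D(\mathbf x))^{-\beta}$.*

*[Proof: Appendix C]*

By P-1, this function is transparent. By P-3 and (6), it satisfies (3) with $\gamma=\beta\delta$. Together with Theorem 1, this gives the main result.

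**Corollary 1** (Exact criterion). *For $\gamma>0$, a transparent MT-function satisfying (3) exists if and only if $\gamma<m\delta$. In particular, a transparent B-robust MT-function exists if and only if*

$$m\delta>2 .$$

*If bounded influence is required of the MT-mean only, the criterion is $m\delta>1$.*

### B. Asymptotic performance analysis

Assume that $m\delta>2$, and take $2/\delta\le\beta<m$ in Theorem 2. Then $m\ge3$ and $u_0(\mathbf x)\le C\|\mathbf y\|^{-2}$. Since $\|\mathbf x\|^2/\|\mathbf y\|^2$ is integrable on the unit sphere for $m\ge3$, the expectation $\mathrm E[u_0(\mathbf W)\|\mathbf W\|^2]$ is finite for every spherical noise. Hence, by P-1, $u$ and $u_0$ have the same normalizers, MT-means and MT-covariances. Substituting P-2 into (2) yields the following.

**Corollary 2** (Uniformly small cost). *The resulting $u$ is B-robust. For every spherical noise and every pair of finite-variance signal distributions on $\Theta$,*

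$$\psi_u=\psi_{u_0},\qquad \eta_k^{(u)}=\eta_k^{(u_0)},\qquad \lambda_k^{(u)}\le(1+\epsilon)^2\lambda_k^{(u_0)},\qquad k=0,1 .$$

Thus, at any threshold between $\eta_0^{(u)}$ and $\eta_1^{(u)}$, increasing $N$ by the factor $(1+\epsilon)^2$ recovers the asymptotic size and power of the projected test. The function $u$ does not depend on the noise. The constant in (3) does depend on $\epsilon$.

### C. Signal sets that fill a subspace

When $D(\mathbf x)=\|\mathbf y\|$, Theorem 2 gains no decay. In this case transparency essentially forces the form (5). The following proposition is a version of the classical uniqueness theorem for spherical means centered on a hyperplane [13, Ch. VI].

**Proposition 1** (Rigidity). *Assume that $\Theta_{\mathbb C}=\mathbb C^\ell$, as holds when $\Theta$ has an interior point in $V$. Then the average of a transparent MT-function over the orthogonal transformations of $\mathbf y$ has the form (5) almost everywhere. [Proof: Appendix D]*

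For a weighted average of a function of $\mathbf z$, this averaging preserves the asymptotic mean. By Jensen's inequality, it does not increase the asymptotic variance.

## V. Examples

We evaluate the criterion for several detection models, and then treat the classification problem of [1] explicitly.

### A. Signal detection

Table I lists signal sets built from a known steering vector $\mathbf a\ne\mathbf 0$. In the fourth row, $j\ge2$ is an integer, and $\mathbf a$, $i\mathbf a$ and $\mathbf b$ are linearly independent over $\mathbb R$.

TABLE I. EXISTENCE OF A TRANSPARENT B-ROBUST MT-FUNCTION

| Signal | $\Theta$ | $m$ | $\delta$ | Exists exactly when |
|---|---|---|---|---|
| BPSK, known power | $\{\mathbf 0,\pm\mathbf a\}$ | $2p-1$ | $1$ | $p\ge2$ |
| QPSK, known power | $\{\mathbf 0,\pm\mathbf a,\pm i\mathbf a\}$ | $2p-2$ | $1$ | $p\ge3$ |
| Unknown phase | $\{\mathbf 0\}\cup\{e^{i\theta}\mathbf a\}$ | $2p-2$ | $1$ | $p\ge3$ |
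| Unknown phase, with a harmonic | $\{\mathbf 0\}\cup\{e^{i\theta}\mathbf a+\cos(j\theta)\mathbf b\}$ | $2p-3$ | $1/j$ | $p\ge j+2$ |
| Unknown amplitude | contains a segment | any | $0$ | never |

For the third row, $\zeta_1^2+\zeta_2^2=1$ implies $\|\mathrm{Re}\,\boldsymbol\zeta\|^2=1+\|\mathrm{Im}\,\boldsymbol\zeta\|^2$, so $\delta=1$.

For the fourth row, the complexified curve is $\boldsymbol\zeta=(\cos\theta,\sin\theta,\cos j\theta)$, $\theta\in\mathbb C$, in suitable coordinates. With $t=\mathrm{Im}\,\theta$, we have $\|\mathrm{Im}\,\boldsymbol\zeta\|\ge|\sinh t|$ and $\|\boldsymbol\zeta\|\le Ce^{j|t|}$, so $\delta\ge1/j$. Purely imaginary values of $\theta$ give the reverse inequality.

The detection problem of [1] allows an arbitrary signal distribution, so that $\Theta=\mathbb C\mathbf a$. By Theorem 1, the lack of B-robustness in that example is unavoidable under transparency. By Proposition 1, the class of weights used there loses no asymptotic efficiency for its statistic, relative to all transparent weights.

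### B. Signal classification

Let $\mathbf S=\mathbf a_k$ under $H_k$. Then $m=2p-1$ and $\delta=1$, so the criterion is $p\ge2$. Define

$$\Delta\triangleq\frac{\|\mathbf a_1-\mathbf a_0\|}{2},\qquad \mathbf e\triangleq\frac{\mathbf a_1-\mathbf a_0}{2\Delta},\qquad \bar{\mathbf a}\triangleq\frac{\mathbf a_0+\mathbf a_1}{2},$$

and put $z\triangleq\mathrm{Re}\{\mathbf e^H(\mathbf x-\bar{\mathbf a})\}$ and $\rho\triangleq\|\mathbf x-\bar{\mathbf a}\|^2-z^2$.

**Proposition 2** (Closed-form MT-function). *Let $p\ge2$, $\omega>\Delta$ and $\Lambda\triangleq\omega^2+z^2+\rho$. The function*

$$u(\mathbf x;\omega)=\frac1{\Lambda^2}\left[\omega^2-\Delta^2+2z^2+\Big(1-\frac3m\Big)\rho+\frac{8\Delta^2\rho}{m\Lambda}\Big(1-\frac{3\rho}{(m+2)\Lambda}\Big)\right] \tag{7}$$

*is strictly positive, B-robust and transparent to $\{\mathbf a_0,\mathbf a_1\}$. [Proof: Appendix E]*

The function (7) is invariant under rotations about the line through the two signals. The common MT-covariance is therefore a linear combination of $\mathbf e\mathbf e^H$ and $\mathbf I$. As in [1, Eq. (47)], the test reduces to thresholding the weighted average of $Z_n\triangleq z(\mathbf X_n)$, at a cost of $O(Np)$ operations.

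The next proposition shows that decay along the signal direction matters even for uncontaminated data. It refers to $t$-distributed noise, whose density is proportional to $(\varsigma^2+\|\mathbf w\|^2)^{-(d+\nu)/2}$, with $\varsigma,\nu>0$.

**Proposition 3** (Error probabilities). *Consider the rule that decides $H_1$ when $\sum_nu(\mathbf X_n)Z_n>0$.*

1) *Let $u>0$ be transparent, with $|uz|\le M$. For any spherical noise, put $h\triangleq\Delta\,\mathrm E[u(\mathbf a_0+\mathbf W)]/M$. Both error probabilities are at most $\exp(-Nh^2/8)$, even if up to $Nh/4$ samples are replaced by arbitrary vectors.*
2) *Let $p>2$, and let $u$ be the projected Gaussian MT-function of [1, Eq. (50)]. In $t$-distributed noise, both error probabilities are at least $cN^{-(2p-1+\nu)}$.*

*[Proof: Appendix F]*

This improvement need not increase the variance. In $t$-distributed noise, consider weights that depend on an $m'$-dimensional orthogonal projection $\mathbf y'$ of $\mathbf y$, with $m'\ge2$. The conditional variance of $Z$ given $\mathbf y'$ is $(\varsigma^2+\|\mathbf y'\|^2)/(m'+\nu-2)$, and $\mathrm E[\varsigma^2/(\varsigma^2+\|\mathbf Y'\|^2)]=\nu/(m'+\nu)$. By the Cauchy–Schwarz inequality, the asymptotic variance of the weighted average is at least

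$$\frac{\varsigma^2}{N\nu}\cdot\frac{m'+\nu}{m'+\nu-2}, \tag{8}$$

with equality for the weight $(\varsigma^2+\|\mathbf y'\|^2)^{-1}$.

The class in [1, Eq. (44)] has $m'\le2p-2$, and (8) is strictly decreasing in $m'$. For $m'=m=2p-1$, the optimal weight satisfies the hypothesis of Theorem 2 with $\beta=2$. For small $\epsilon$, we therefore obtain a transparent B-robust MT-function whose asymptotic variance is smaller than that of every member of that class.

## VI. Conclusion

We determined when a measure transform can have bounded influence and still leave the signal mean and covariance undistorted in every spherical noise. The criterion, $m\delta>2$, depends on the complex zeros of the equations of the signal set as well as on its span. When it holds, the loss in asymptotic efficiency can be made arbitrarily small, uniformly in the noise. When it fails, a B-robust MT-GQLRT must accept some distortion of the signal moments. Robust tests that tolerate or estimate this distortion are not excluded.

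## Appendix

### A. Auxiliary lemmas

**Lemma 1.** *Let $f$ be a Borel function of polynomial growth with $\int f(\mathbf w)e^{-\tau\|\mathbf w\|^2}d\mathbf w=0$ for all $\tau>0$. Then $f$ has zero mean on almost every sphere centered at the origin. Hence $\mathrm E[f(\mathbf W)]=0$ for every spherical noise with $\mathrm E|f(\mathbf W)|<\infty$.*

*Proof.* Pass to polar coordinates and use uniqueness of the Laplace transform in $\|\mathbf w\|^2$. $\square$

**Lemma 2.** *An entire function on $\mathbb C^d$ that vanishes on $\Theta$ also vanishes on $\Theta_{\mathbb C}$.*

*Proof.* Let $Y$ be an irreducible component of $\Theta_{\mathbb C}$, of dimension $j$. Its regular part $Y^\circ$ is a connected complex manifold that is dense in $Y$. The semialgebraic set $\Theta\cap Y^\circ$ is Zariski dense in $Y$. A semialgebraic set has the same dimension as its Zariski closure [14, Sec. 2.8], so this set contains a real analytic manifold of dimension $j$. That manifold lies in $\mathbb R^d$, and is therefore totally real and of maximal dimension in $Y^\circ$. By the identity theorem, the function vanishes on $Y^\circ$, and hence on $Y$. $\square$

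**Lemma 3.** *Let $Y\subsetneq\mathbb C^\ell$ be a non-empty algebraic set. There are constants $n_0$ and $C$ with the following property. For every $\mathbf z\notin Y$, some polynomial $P$ of degree at most $n_0$ vanishes on $Y$, has $P(\mathbf z)=1$, and satisfies $|P|\le C$ on the complex ball with center $\mathbf z$ and radius $\mathrm{dist}(\mathbf z,Y)$.*

*Proof.* By taking products, translating and scaling, we may assume that $\mathbf z=\mathbf 0$, and that $Y$ is irreducible, has degree at most $n_0$ and avoids the open unit ball. We show by induction on $\ell$ that one can achieve $|P(\boldsymbol\zeta)|\le(1+C\|\boldsymbol\zeta\|)^{n_0}$, where $C$ depends only on $\ell$ and $n_0$. We use two standard facts [15]: linear projections do not increase degree, and a proper subvariety of degree at most $n_0$ lies in a hypersurface of degree at most $n_0$.

Suppose that $Y$ is a hypersurface, which covers the case $\ell=1$. Take its defining polynomial, normalized by $P(\mathbf 0)=1$. On a complex line through the origin, $P$ is a product of at most $n_0$ factors $1-t/t_j$ with $|t_j|\ge1$. This gives the bound.

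Otherwise, $\dim Y\le\ell-2$. Projection from the origin into $\mathbb P^{\ell-1}$ shows that a non-zero homogeneous polynomial $Q$ of degree at most $n_0$ vanishes on $Y$. Normalize it so that the maximum of $|Q|$ on the unit sphere is $|Q(\mathbf v)|=1$. By Cauchy's estimates, $Q$ is $C$-Lipschitz on the unit ball. Hence, for $\boldsymbol\zeta\in Y$, the vector $\boldsymbol\zeta/\|\boldsymbol\zeta\|$ is at distance at least $1/C$ from every $e^{i\theta}\mathbf v$.

The orthogonal projection $\pi$ onto $\mathbf v^\perp$ therefore satisfies $\|\pi\boldsymbol\zeta\|\ge c$ on $Y$. The closure of $\pi Y$ is a proper irreducible subvariety of $\mathbb C^{\ell-1}$, of degree at most $n_0$, that avoids the open ball of radius $c$. Apply the induction hypothesis after scaling, and compose the resulting polynomial with $\pi$. $\square$

### B. Proof of Theorem 1

Let $n\triangleq d+1$ and $K(\mathbf x)\triangleq(1+\|\mathbf x\|^2)^{-n}$. For $\boldsymbol\xi\in V$ and $R\ge1$, define

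$$\begin{aligned}
F(\boldsymbol\xi,R)&\triangleq\int u(\mathbf x)K\Big(\frac{\mathbf x-\boldsymbol\xi}R\Big)d\mathbf x,\\
G(\boldsymbol\xi,R)&\triangleq\int u(\mathbf x)\frac{\|\mathbf y\|^2}{R^2+\|\mathbf x-\boldsymbol\xi\|^2}K\Big(\frac{\mathbf x-\boldsymbol\xi}R\Big)d\mathbf x .
\end{aligned}$$

Write $F(R)>0$ and $G(R)$ for their values at $\boldsymbol\xi=\mathbf 0$.

*1) Growth of the weight.* Let $\boldsymbol\Phi(\mathbf x)\triangleq\mathbf xK(\mathbf x)$. Condition T-2, for the noise density proportional to $K(\cdot/R)$, gives

$$\int u(\mathbf x)\boldsymbol\Phi\Big(\frac{\mathbf x-\mathbf s}R\Big)d\mathbf x=\mathbf 0,\qquad\mathbf s\in\Theta .$$

The Jacobian of $\boldsymbol\Phi$ is $K(\mathbf x)[\mathbf I-2n\mathbf x\mathbf x^T/(1+\|\mathbf x\|^2)]$, and its second derivatives are $O(K)$. Bounded shifts change $K$ by a bounded factor. Subtracting the identities at $\mathbf s$ and $\mathbf 0$ and applying Taylor's formula, we obtain, for each fixed $\mathbf s\in\Theta$,

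$$\mathbf B_R\mathbf s=\mathbf s+O(1/R),\qquad 
\mathbf B_R\triangleq\frac{2n}{F(R)}\int u(\mathbf x)\frac{\mathbf x\mathbf x^T}{R^2+\|\mathbf x\|^2}K(\mathbf x/R)\,d\mathbf x .$$

Since $\Theta$ contains a basis of $V$, the $V$-block of $\mathbf B_R$ has trace $\ell+O(1/R)$. Differentiation under the integral gives

$$R\,\frac{F'(R)}{F(R)}=\mathrm{tr}\,\mathbf B_R=\ell+2n\frac{G(R)}{F(R)}+O(1/R).$$

Therefore,

$$F(R)\asymp R^\ell\exp\Big(2n\int_1^R\frac{G(t)}{F(t)}\frac{dt}t\Big),\qquad\text{and in particular}\quad F(R)\ge cR^\ell . \tag{9}$$

*2) Transfer to distant points.* For complex $\boldsymbol\zeta$, write $(\mathbf x-\boldsymbol\zeta)^2\triangleq\sum_j(x_j-\zeta_j)^2$. For each $\tau>0$, the integrals

$$\int u(\mathbf x)e^{-\tau(\mathbf x-\boldsymbol\zeta)^2}d\mathbf x\qquad\text{and}\qquad\int u(\mathbf x)\|\mathbf y\|^2e^{-\tau(\mathbf x-\boldsymbol\zeta)^2}d\mathbf x \tag{10}$$

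are entire in $\boldsymbol\zeta$. By T-1 and T-3 they are constant on $\Theta$, so by Lemma 2 they are constant on $\Theta_{\mathbb C}$.

Let $\boldsymbol\zeta\in\Theta_{\mathbb C}$ satisfy $\|\mathrm{Im}\,\boldsymbol\zeta\|\le R/A$, where $A\ge2$. Put $\boldsymbol\xi=\mathrm{Re}\,\boldsymbol\zeta\in V$ and $Q_{\boldsymbol\zeta}(\mathbf x)\triangleq1+(\mathbf x-\boldsymbol\zeta)^2/R^2$. Integrate the two expressions in (10) against $\tau^{n-1}e^{-\tau R^2}d\tau$ and $\tau^{n}e^{-\tau R^2}d\tau$, respectively. The double integrals converge absolutely, and give

$$F(R)=\int u\,Q_{\boldsymbol\zeta}^{-n}d\mathbf x,\qquad G(R)=R^{-2}\int u\,\|\mathbf y\|^2Q_{\boldsymbol\zeta}^{-n-1}d\mathbf x .$$

Since $|Q_{\boldsymbol\zeta}-Q_{\boldsymbol\xi}|\le2Q_{\boldsymbol\xi}/A$, we may fix $A$, depending only on $n$, so that

$$\tfrac12Q_{\boldsymbol\xi}^{-j}\le\mathrm{Re}\,Q_{\boldsymbol\zeta}^{-j}\le2Q_{\boldsymbol\xi}^{-j},\qquad j=n,\,n+1.$$

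Taking real parts and using $u\ge0$, we obtain

$$F(R)\le2F(\boldsymbol\xi,R),\qquad G(\boldsymbol\xi,R)\le2G(R). \tag{11}$$

*3) The case $m\delta=0$.* Suppose that $u$ tends to zero at infinity. If $m=0$, then $F(R)=o(R^d)$, which contradicts (9). If $\delta=0$, then $\Theta_{\mathbb C}$ contains points with bounded imaginary parts whose real parts $\boldsymbol\xi_j$ tend to infinity. For a fixed large $R$, (11) gives $F(R)\le2F(\boldsymbol\xi_j,R)\to0$, which is impossible.

*4) The case $m\delta>0$.* It suffices to refute (3) with $\gamma=m\delta$. Note that $\gamma<d$. For every large $R$ there is a point $\boldsymbol\zeta_R\in\Theta_{\mathbb C}$, with real part $\boldsymbol\xi_R$, such that

$$\|\mathrm{Im}\,\boldsymbol\zeta_R\|\le R/A,\qquad R+\|\boldsymbol\xi_R\|\ge cR^{1/\delta}.$$

For $\delta=1$, take $\boldsymbol\zeta_R=\mathbf 0$, in which case (11) is trivial. For $\delta<1$, take a point of $\Theta_{\mathbb C}$ nearest to a minimizer in (6), with $t$ a small constant multiple of $R^{1/\delta}$.

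Put $\mathbf b_R\triangleq\boldsymbol\xi_R/R$ and $w_R(\mathbf x)\triangleq R^mu(\boldsymbol\xi_R+R\mathbf x)K(\mathbf x)$. We have $R^{m-\gamma}\le C(1+\|\mathbf b_R\|)^\gamma$ and $1+\|\mathbf b_R\|\le(1+\|\mathbf x\|)(1+\|\mathbf x+\mathbf b_R\|)$. Hence (3) implies

$$w_R(\mathbf x)\le C(1+\|\mathbf x\|)^{-d-2}\big(1+\|\mathbf x+\mathbf b_R\|^{-\gamma}\big).$$

Since $\gamma<d$, the family $\{w_R\}$ is bounded in $L^1$, uniformly integrable and tight. By (11),

$$R^{-\ell}F(R)\le2\int w_R\,d\mathbf x\le C. \tag{12}$$

The integral in (9) is therefore bounded, so $G(R_j)/F(R_j)\to0$ along some sequence $R_j\to\infty$. By (11) and (12),

$$\int w_{R_j}(\mathbf x)\frac{\|\mathbf y\|^2}{1+\|\mathbf x\|^2}\,d\mathbf x=R_j^{-\ell}G(\boldsymbol\xi_{R_j},R_j)\longrightarrow0 .$$

Because $\mathbf y\neq\mathbf 0$ almost everywhere, $w_{R_j}\to0$ locally in measure. (If (3) holds with a larger exponent, this convergence is immediate and T-3 is not needed.) Vitali's theorem now gives $\int w_{R_j}\to0$. By (12), this contradicts (9). $\square$

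### C. Proof of Theorem 2

If $\Theta_{\mathbb C}=\mathbb C^\ell$, take $u=u_0$. Otherwise, let $\Omega\triangleq\{\mathbf z\in\mathbb R^\ell:D(\mathbf z)>0\}$. We will reduce $u_0$ near the distant parts of $V$, and restore its moments by a relatively small correction. Derivatives $\partial^\alpha$ act on $\mathbf z$.

*1) Local equations of the signal set.* The function $D$ is 1-Lipschitz. For any small $\epsilon_0>0$, there is therefore a smooth Whitney partition of unity $\{\chi_j\}$ on $\Omega$ [6, Theorem 1.4.10]. Its members have bounded overlap, are supported in balls with centers $\mathbf z_j$ and radii $\epsilon_0D(\mathbf z_j)$, and satisfy $|\partial^\alpha\chi_j|\le C_\alpha D^{-|\alpha|}$. The function $r\triangleq\sum_j\chi_jD(\mathbf z_j)$ then satisfies

$$r\asymp D,\qquad|\partial^\alpha r|\le C_\alpha r^{1-|\alpha|}\qquad\text{on }\Omega .$$

Let $P_j$ be the polynomial of Lemma 3 for $Y=\Theta_{\mathbb C}$ and the point $\mathbf z_j$. By Cauchy's estimates, $\epsilon_0$ can be fixed so that $\mathrm{Re}\,P_j\ge1/2$ on the support of $\chi_j$ for all $j$. The real polynomials $p_j\triangleq(\mathrm{Re}\,P_j)^{L+1}$ on $\mathbb R^\ell$ have degree at most $n\triangleq(L+1)n_0$. Define $P(\mathbf z,\mathbf s)$ and its Taylor coefficients $c_\alpha$ by

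$$P(\mathbf z,\mathbf s)\triangleq\sum_j\chi_j(\mathbf z)\frac{p_j(\mathbf s)}{p_j(\mathbf z)}=1+\sum_{1\le|\alpha|\le n}c_\alpha(\mathbf z)(\mathbf z-\mathbf s)^\alpha .$$

The function $P(\mathbf z,\cdot)$ vanishes on $\Theta$ together with its derivatives of order at most $L$. Cauchy's estimates also give

$$|\partial^{\alpha'}c_\alpha|\le C_{\alpha'}\,r^{-|\alpha|-|\alpha'|}. \tag{13}$$

*2) Perturbations that preserve the moments.* Write $\rho=\|\mathbf y\|^2$, and represent a weight $u(\mathbf z,\rho)$ by $v=\rho^{m/2-1}u$. For $\mathbf s\in V$, the integral $\int ue^{-\tau\|\mathbf x-\mathbf s\|^2}d\mathbf x$ is a fixed multiple of

$$\mathcal L[v](\mathbf s,\tau)\triangleq\int\!\!\int_0^\infty v(\mathbf z,\rho)\,e^{-\tau(\rho+\|\mathbf z-\mathbf s\|^2)}d\rho\,d\mathbf z .$$

Let $\mathcal If(\mathbf z,\rho)\triangleq\int_0^\rho f(\mathbf z,t)dt$, so that $\mathcal L[\mathcal If]=\mathcal L[f]/\tau$. Expanding monomials in Hermite polynomials gives constants $a_{\alpha\alpha'}$ such that

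$$\mathbf z^\alpha e^{-\tau\|\mathbf z\|^2}=\sum_{\alpha'}a_{\alpha\alpha'}\,\tau^{-(|\alpha|+|\alpha'|)/2}(-\partial)^{\alpha'}e^{-\tau\|\mathbf z\|^2},$$

where $\alpha-\alpha'$ ranges over multi-indices with non-negative even entries. Define

$$\mathcal Af\triangleq\sum_{1\le|\alpha|\le n}\ \sum_{\alpha'}a_{\alpha\alpha'}\,\mathcal I^{(|\alpha|+|\alpha'|)/2}\,\partial^{\alpha'}(c_\alpha f). \tag{14}$$

Each power of $\mathcal I$ in (14) is an integer between $1$ and $n$. Integration by parts yields

$$\mathcal L[(1+\mathcal A)f](\mathbf s,\tau)=\int\!\!\int_0^\infty f(\mathbf z,\rho)P(\mathbf z,\mathbf s)\,e^{-\tau(\rho+\|\mathbf z-\mathbf s\|^2)}d\rho\,d\mathbf z . \tag{15}$$

We apply (15) only to functions that are smooth in $\mathbf z$, are supported in $\{\mathbf z\in\Omega:r\ge1\}$, and have $\int|\partial^\alpha f|d\rho$ polynomially bounded in $\mathbf z$ for each $\alpha$. For these, the integration by parts and differentiation in $\mathbf s$ are justified. Hence (15) vanishes on $\Theta$ together with its $\mathbf s$-derivatives of order at most $L$.

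*3) Construction.* Put $\sigma\triangleq(m-\beta)/2>0$ and $v_0(\rho)\triangleq\rho^{m/2-1}g(\rho)$. Since $(1+\rho)/(1+t)\le\rho/t$ for $0<t\le\rho$,

$$\int_0^\rho v_0(t)\,dt\le C\rho\,v_0(\rho)\le C\rho^\sigma . \tag{16}$$

Fix a smooth function $\vartheta:(0,\infty)\to(0,1]$ with $\vartheta(t)=t^{\beta/2}$ for $t\le1/2$ and $\vartheta(t)=1$ for $t\ge1$. For $0<\kappa<1$, define

$$v_1\triangleq v_0\,\vartheta\Big(\frac{1+\rho}{\kappa r^2}\Big),\qquad f_0\triangleq v_1-v_0,$$

with $v_1=v_0$ for $\mathbf z\notin\Omega$. Until $\kappa$ is chosen, all constants are independent of it. The function $f_0$ vanishes unless $1+\rho<\kappa r^2$. Since each $t^j\vartheta^{(j)}(t)$ is bounded, $|\partial^\alpha f_0|\le C_\alpha r^{-|\alpha|}v_0$.

Choose smooth functions $B_0,\dots,B_{nm-1}$, supported in $[1,2]$, such that for $0\le i<nm$ the integral $\int t^iB_j(t)dt$ equals one if $i=j$ and zero otherwise. Set

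$$f\triangleq f_0-\sum_{j<nm}\mu_j(\mathbf z)\,r^{-2}B_j(\rho/r^2),\qquad \mu_j(\mathbf z)\triangleq\int_0^\infty(\rho/r^2)^jf_0\,d\rho .$$

Then $f=0$ unless $\kappa r^2>1$, and

$$\int_0^\infty\rho^jf\,d\rho=0,\qquad0\le j<nm. \tag{17}$$

By (16), $|\partial^\alpha\mu_j|\le C_\alpha r^{-|\alpha|}(\kappa r^2)^\sigma$. Also, $v_0(\rho)\asymp\rho^{\sigma-1}$ for $\rho\ge1$. Consequently,

$$|\partial^\alpha f|\le C_\alpha r^{-|\alpha|}\bar f,\qquad \bar f\triangleq v_0\big(\mathbb 1_{\{\rho\le\kappa r^2\}}+\kappa^\sigma\mathbb 1_{\{r^2\le\rho\le2r^2\}}\big). \tag{18}$$

Since $v_1=v_0$ for $\rho\ge r^2$, we also have $|f-f_0|\le C\kappa^\sigma v_1$. Finally, define

$$v\triangleq v_0+(1+\mathcal A)\sum_{j=0}^{m-1}(-\mathcal A)^jf=v_1+(f-f_0)-(-\mathcal A)^mf . \tag{19}$$

*4) Proof of P-2 and P-3.* The operator $\mathcal I$ commutes with operations in $\mathbf z$. By (13), (14) and the Leibniz rule, $\mathcal A^mf$ is a finite sum of terms

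$$b(\mathbf z)\,\mathcal I^j\partial^\alpha f,\qquad m\le j\le nm,\qquad|b|\le Cr^{|\alpha|-2j}.$$

The kernel of $\mathcal I^j$ is $(\rho-t)^{j-1}/(j-1)!$. By (17), all these terms vanish for $\rho\ge2r^2$. For $\rho\le2r^2$, (18) gives

$$|\mathcal A^mf|\le C\Big(\frac\rho{r^2}\Big)^m\frac1\rho\int_0^\rho\bar f\,dt .$$

Only points with $\kappa r^2>1$ need to be considered. If $\rho\le\kappa r^2$, then $v_1\ge cv_0(\rho/\kappa r^2)^{\beta/2}$, and (16) yields

$$|\mathcal A^mf|\le C\kappa^m\Big(\frac{\rho}{\kappa r^2}\Big)^mv_0\le C\kappa^mv_1 .$$

If $\kappa r^2\le\rho\le2r^2$, then $v_1=v_0\asymp\rho^{\sigma-1}$ and $\int_0^\infty\bar f\,dt\le C\kappa^\sigma r^{2\sigma}$. Hence

$$|\mathcal A^mf|\le C\kappa^\sigma\Big(\frac\rho{r^2}\Big)^{m-\sigma}\rho^{\sigma-1}\le C\kappa^\sigma v_1 .$$

It follows from (19) that $|v-v_1|\le C\kappa^\sigma v_1$ for all $\mathbf z$ and all $\rho>0$.

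Choose $\kappa$ so that $C\kappa^\sigma\le\min(\epsilon,1/2)$, and put $u\triangleq\rho^{1-m/2}v$ for $\rho>0$. On the null set $\rho=0$, put $u\triangleq g(0)(1+D)^{-\beta}$. Since $0<v_1\le v_0$, property P-2 holds. Since $\vartheta(t)\asymp\min(t,1)^{\beta/2}$, we have $u\asymp(1+\rho+D^2(\mathbf z))^{-\beta/2}$, which is P-3.

*5) Proof of P-1.* Fix $\mathbf s\in\Theta$. By (15) and (19), the derivatives of $\mathcal L[v-v_0](\cdot,\tau)$ of order at most $L$ vanish at $\mathbf s$. The Hermite polynomials of degree at most $L$ span all polynomials of such degree. Hence

$$\int(u-u_0)(\mathbf s+\mathbf x)\,q(\mathbf z)\,e^{-\tau\|\mathbf x\|^2}d\mathbf x=0$$

for all $\tau>0$ and every polynomial $q(\mathbf z)$ of degree at most $L$. By Lemma 1, applied to a basis of these polynomials, all the functions $(u-u_0)(\mathbf s+\mathbf x)q(\mathbf z)$ have zero mean on almost every sphere $\|\mathbf x\|=R$.

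In such a mean, a general polynomial $q(\mathbf z,\mathbf y)$ of degree at most $L$ may be replaced by its average over the orthogonal transformations of $\mathbf y$. This average is a polynomial in $\mathbf z$ and $\|\mathbf y\|^2=R^2-\|\mathbf z\|^2$, so on the sphere it is a polynomial in $\mathbf z$ of degree at most $L$. The mean is therefore zero for such $q$ as well. Integrating over the distribution of $\|\mathbf W\|$ proves P-1. $\square$

### D. Proof of Proposition 1

By T-1 and Lemma 2, the first integral in (10) is constant on $V$. Thus the bounded function $\mathbf z\mapsto\int u(\mathbf z,\mathbf y)e^{-\tau\|\mathbf y\|^2}d\mathbf y$ has a constant convolution with a Gaussian. The Fourier transform of a Gaussian has no zeros, so this function is constant almost everywhere. Outside a single null set of values of $\mathbf z$, this holds for all rational $\tau>0$. By uniqueness of the Laplace transform, the radial average of $u(\mathbf z,\cdot)$ does not depend on $\mathbf z$. $\square$

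### E. Proof of Proposition 2

Translate and scale so that the two signals are $\pm\mathbf e$ and $\Delta=1$. For $m\ge3$, every term in the brackets of (7) after $\omega^2-1>0$ is non-negative. The bracket is $O(\Lambda)$, so $0<u\le C/\Lambda$.

The function $u$ is even, which gives T-1 and T-3. By evenness, rotational symmetry and Lemma 1, T-2 reduces to

$$\int u(\mathbf x)(z-1)e^{-\tau\|\mathbf x-\mathbf e\|^2}d\mathbf x=0,\qquad\tau>0. \tag{20}$$

Using $\int_0^\infty b^je^{-b\Lambda}db=j!/\Lambda^{j+1}$, we can write

$$u=\int_0^\infty e^{-b\Lambda}P_b\,db,\qquad P_b\triangleq1-b+bz^2-\frac{b(3-4b)}m\rho-\frac{4b^3}{m(m+2)}\rho^2 .$$

Since $\int_0^\infty e^{-b\Lambda}|P_b|\,db\le C/\Lambda$, Fubini's theorem applies. It therefore suffices to prove (20) with $u$ replaced by $e^{-b\|\mathbf x\|^2}P_b$.

Put $t=b/(b+\tau)$. The function $e^{-b\|\mathbf x\|^2-\tau\|\mathbf x-\mathbf e\|^2}$ is proportional to a real Gaussian density with mean $(1-t)\mathbf e$ and covariance $\frac t{2b}\mathbf I$. Under this density,

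$$\mathrm E[z^2]=(1-t)^2+\frac t{2b},\qquad\mathrm E[\rho]=\frac{mt}{2b},\qquad\mathrm E[\rho^2]=\frac{m(m+2)t^2}{4b^2},$$

so that $\mathrm E[P_b]=1-t$. Gaussian integration by parts gives

$$\mathrm E[(z-1)P_b]=-t\,\mathrm E[P_b]+\frac t{2b}\mathrm E[2bz]=-t(1-t)+t(1-t)=0. \qquad\square$$

### F. Proof of Proposition 3

We treat $H_1$. The argument for $H_0$ is the same with the signs reversed.

For part 1, T-1 and T-2 show that the variables $u(\mathbf X_n)Z_n\in[-M,M]$ have mean $Mh$. The replacements change their sum by at most $NMh/2$. An error thus requires the uncontaminated sum to fall at least $NMh/2$ below its mean. By Hoeffding's inequality, this has probability at most $\exp(-Nh^2/8)$.

For part 2, $u=\exp(-\|\mathbf y'\|^2/\omega^2)$, where $\mathbf y'$ is an orthogonal projection of $\mathbf y$ of dimension $m'\ge2$. The conditional variance stated above (8) shows that $b\triangleq\mathrm E_1|uZ|$ is finite. By Markov's inequality, $\sum_{n\ge2}|u(\mathbf X_n)Z_n|\le2Nb$ with probability at least $1/2$.

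Independently, consider the event that $\|\mathbf Y_1\|\le1$ and $Z_1<-2Nb\,e^{1/\omega^2}$. Integrating the noise density shows that it has probability at least $cN^{-(d-1+\nu)}$. When both events occur, the sum is negative and the decision is wrong. $\square$

## References

[1] N. Halay, K. Todros and A. O. Hero, "Binary hypothesis testing via measure transformed quasi likelihood ratio test," arXiv:1609.07958, 2016.

[2] K. Todros and A. O. Hero, "Measure-transformed quasi maximum likelihood estimation," arXiv:1511.00237, 2015.

[3] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[4] K. Todros and A. O. Hero, "Robust multiple signal classification via probability measure transformation," arXiv:1508.01625, 2015.

[5] C. Peng and X. Shen, "Robust latent variable graphical models: Exact recovery and fundamental limits," arXiv:2610.27010, 2026.

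[6] L. Hörmander, *The Analysis of Linear Partial Differential Operators*, Vols. I and II. Springer, 1983.

[7] R. Magnanini and S. Sakaguchi, "The spatial critical points not moving along the heat flow," *J. Anal. Math.*, vol. 71, pp. 237–261, 1997.

[8] M. L. Agranovsky and E. T. Quinto, "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *J. Funct. Anal.*, vol. 139, pp. 383–414, 1996.

[9] M. L. Agranovsky, "Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbb R^3$," arXiv:1504.01250, 2015.

[10] A. K. Louis, "Ghosts in tomography: The null space of the Radon transform," *Math. Methods Appl. Sci.*, vol. 3, pp. 1–10, 1981.

[11] L. Simon, *Lectures on Geometric Measure Theory*. Australian National University, 1983.

[12] S. Ji, J. Kollár and B. Shiffman, "A global Łojasiewicz inequality for algebraic varieties," *Trans. Amer. Math. Soc.*, vol. 329, pp. 813–818, 1992.

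[13] R. Courant and D. Hilbert, *Methods of Mathematical Physics*, Vol. II. Interscience, 1962.

[14] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.
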